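\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\N}{\mathbb N}\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}\newcommand{\cW}{\mathcal W}
\newcommand{\Se}{\mathrm{Se}}\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\pen}{\mathrm{pen}}
\renewcommand{\theta}{\vartheta}

\title{What is lost by dichotomizing two diagnostic tests with ordered
specificities, without gold standard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two diagnostic tests yield paired readings on a common scale, true states
are unobservable, and the second test is at least as specific as the first
at every cut-off. Assuming nothing else, we determine the sharp lower bound
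for the prevalence and the sharp upper bound for the sensitivity of the first
test. Both can be much stronger than anything implied by the fourfold tables
at the individual cut-offs. For the prevalence on a scale with $K+1$ grades,
the largest possible gain is a factor of $K$.

We give simultaneous confidence bounds which are valid for every sample size
$n$ and asymptotically reach the sharp bounds for every law of the readings.
With $K+1$ grades and a confidence level $\beta\ge0.9$, the prevalence bound
has a worst case shortfall of the optimal order
$\min\{1,\sqrt{K\log(1/(1-\beta))/n}\}$. So has the sensitivity bound, where a
natural denominator stays away from zero. No uniform rate exists for
arbitrary real readings, but for mixtures of finitely many nondegenerate
normal laws, among others, the same bounds achieve the rate
$\sqrt{\log(n)/n}$. All constants are explicit, though too large for small
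studies.
\end{abstract}

\section{Main results and examples}

\subsection{Introduction and outline}
Mattner and Mattner~\cite{MM} showed how the poor sensitivity of a dichotomous
diagnostic test can be established without a gold standard, if the same
specimens are also examined with a second test known to be at least as
specific. In their application both tests end with the same immunoassay,
applied either to a stool specimen or to a culture grown from it. Such an
assay typically produces a number, which is then compared with a cut-off. A
reason for believing the specificities to be ordered at one cut-off will
often apply to the other cut-offs as well. Suppose that it does, and that the
readings have been kept. Can one then learn more than from the best single
cut-off? And how many specimens does this take?

For the prevalence times the sensitivity gain, the lower bound of~\cite{MM}
cannot be improved. For the prevalence itself and for the sensitivity of the
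first test, however, the evidence from different cut-offs can add up.
Subsection~\ref{sub:example} shows this in a small example, and
Theorem~\ref{thm:sharp} gives the sharp bounds in general.
Theorems~\ref{thm:valid} and~\ref{thm:accuracy} provide confidence bounds
which compete with every fixed set of $J$ cut-offs at a cost of order
$\sqrt{J/n}$, with no extra factor for choosing the cut-offs, or their
number, from the data. By Theorem~\ref{thm:lower}, this order is optimal. Thus
the necessary sample size is linear in the number of grades, although the
sharp bounds depend on a table with quadratically many cells. The main
probabilistic step is Theorem~\ref{thm:ineq}, an inequality for paired samples
with stochastically ordered marginals.

Auxiliary results are stated in Section~\ref{sec:aux} and proved in
Section~\ref{sec:auxproofs}. The theorems are proved in
Section~\ref{sec:proofs}.

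The closest earlier work is~\cite{MM}, which treats one cut-off. Sharp bounds
for dichotomous tests under assumptions on the accuracy of a reference test
are given in~\cite{Obr}, and a parametric model for ordinal tests without gold
standard in~\cite{Cer}. Our smallest possible prevalence is a mixture index of
fit in the sense of~\cite{RCL}, for the model of ordered marginals. Its
analogue for two unpaired samples is the one-sided Kolmogorov distance,
see~\cite[Proposition~2.5]{ABCM}, so without pairing one cut-off is enough.
Formula~\eqref{eq:p} below is a version, for increasing rankings and arbitrary
laws, of the duality between largest Eulerian subgraphs and the ``agony'' of
rankings found in~\cite{Gupte}. That one-sided inference may be possible for
functionals admitting no uniformly consistent estimator is the theme
of~\cite{Don}. We know of no earlier confidence bounds or rates for the
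present problem.

\subsection{Notation and conventions}
We write $\wedge$ and $\vee$ for minimum and maximum, $a^+:=a\vee0$ and
$a^-:=(-a)^+$, and $a/0:=\infty$ for $a>0$. The infimum of the empty subset of
$[0,1]$ is~$1$. The coordinate functions on $\R^2$ are $x$ and $y$, and $Qg$ is
the integral of a function $g$ with respect to a measure $Q$. For $c\in\R$, let
\[
 d_c:=\1\{y>c\}-\1\{x>c\}.
\]
So $d_c=1$ iff $x\le c<y$, and $d_c=-1$ iff $y\le c<x$.

A \emph{weighting} is a family $\rho=(\rho_c:c\in\R)$ of nonnegative numbers,
only finitely many of them nonzero. We put
\[
 \rho_+:=\sum_c\rho_c,\qquad \rho(I):=\sum_{c\in I}\rho_c\quad(I\subseteq\R),
 \qquad d_\rho:=\sum_c\rho_cd_c .
\]
For finite $A\subseteq\R$, the elements of $[0,\infty)^A$ are regarded as
weightings. Finally, $\cF$ is the set of the functions
\[
 f_{t,c}:=t-\1\{x>c\}\qquad\text{with }t\in[0,1],\ c\in\R\cup\{\infty\}.
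\]
It contains the constant $1=f_{1,\infty}$.

\subsection{Latent class models for two tests with real-valued readings}
Let $x$ and $y$ be the readings of Test~1 and Test~2. A parameter is a triple
$\theta=(\pi,H,G)$, consisting of the prevalence $\pi\in[0,1]$ and of the laws
$H$ and $G$ of the pair of readings for negative and for positive items. A
reading above the cut-off $c$ counts as a positive diagnosis, so the
specificities and sensitivities are
\begin{align*}
 \Sp_1(c)&:=H(x\le c), & \Se_1(c)&:=G(x>c),\\
 \Sp_2(c)&:=H(y\le c), & \Se_2(c)&:=G(y>c).
\end{align*}
We observe $n$ independent pairs $(X_i,Y_i)$ with law
$\mu(\theta):=(1-\pi)H+\pi G$.

\begin{defin}
For $A\subseteq\R$, let $\Theta_A$ be the set of all parameters with
$\Sp_1(c)\le\Sp_2(c)$, that is, $Hd_c\le0$, for every $c\in A$. The
\emph{ordered model} is $(\mu(\theta)^{\otimes n}:\theta\in\Theta_\R)$. For a
law $Q$ on $\R^2$ and $c\in\R$, the \emph{sharp bounds} are
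\begin{align*}
 p_A(Q)&:=\inf\{\pi:\theta\in\Theta_A,\ \mu(\theta)=Q\},\\
 s_A(Q,c)&:=\sup\{\Se_1(c):\theta\in\Theta_A,\ \mu(\theta)=Q\}.
\end{align*}
The subscript is omitted if $A=\R$.
\end{defin}

Every $Q$ occurs in the ordered model: take $\pi=1$, $G=Q$, and for $H$ the
point mass at $(0,0)$. If $Q$ is concentrated on $\{0,\ldots,K\}^2$, then
$A=\{0,\ldots,K-1\}$ yields the same sharp bounds as $A=\R$. The case $K=1$ is
the restricted latent class model of~\cite{MM}.

A statistic is a lower $\beta$-confidence bound for $\pi$ if it is at most
$\pi$ with probability at least $\beta$, under every $\theta\in\Theta_\R$. Upper
bounds for $\Se_1(c)$ are defined analogously. Since the data reveal at best
$Q$, we measure such bounds against $p(Q)$ and $s(Q,c)$.

\subsection{Example: Two populations with the same fourfold tables}
\label{sub:example}
Consider the following two laws on five grades. The entries are percentages,
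rows belong to Test~1, and dots stand for zeros.
\[
\begin{array}{c|ccccc}
 Q&0&1&2&3&4\\\hline
 0&79&4&\cdot&\cdot&\cdot\\
 1&\cdot&\cdot&4&\cdot&\cdot\\
 2&\cdot&\cdot&\cdot&4&\cdot\\
 3&\cdot&\cdot&\cdot&\cdot&4\\
 4&1&\cdot&\cdot&\cdot&4
\end{array}
\qquad\qquad
\begin{array}{c|ccccc}
 Q'&0&1&2&3&4\\\hline
 0&79&\cdot&\cdot&\cdot&4\\
 1&\cdot&4&\cdot&\cdot&\cdot\\
 2&\cdot&\cdot&4&\cdot&\cdot\\
 3&\cdot&\cdot&\cdot&4&\cdot\\
 4&1&\cdot&\cdot&\cdot&4
\end{array}
\]
At each cut-off $c\in\{0,1,2,3\}$, they yield the same fourfold table, with
an excess $0.03$ of positive diagnoses by Test~2. This excess must come from
positive items.

Under $Q'$, positive items of mass $0.03$ in the cell $(0,4)$ explain all four
excesses at once. Declaring also the cell $(4,4)$ positive gives
$\Se_1(3)=4/7$. So the four tables, even taken together, exclude neither
$\pi=0.03$ nor $\Se_1(3)=4/7$. Under $Q$, the four excesses must come from
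different items, and Lemma~\ref{lem:stair} yields
\[
 \pi\ge p(Q)=0.12\qquad\text{and}\qquad \Se_1(3)\le s(Q,3)=1/4 .
\]

For continuous readings the gain is unbounded. If $Q(x<y)=1$, then $p(Q)=1$,
since every law $H$ on $\{x<y\}$ has $Hd_c>0$ for some rational $c$. But if $x$
is standard normal and $y=x+h$ with $h>0$, then $Qd_c\le h$ for every~$c$. This
also shows that the common scale has to be taken seriously, as a calibration
shift between the tests would be attributed to disease.

\subsection{Main results. Sharp bounds and confidence bounds}

\begin{thm}\label{thm:sharp}
Let $Q$ be a law on $\R^2$ and $c\in\R$.

{\sc A.} The minimum of $\pi\,(\Se_2(c)-\Se_1(c))$ over all $\theta\in\Theta_\R$
with $\mu(\theta)=Q$ is $Qd_c$.

{\sc B.} With the infimum extending over all $J\ge0$ and all
$-\infty=c_0<c_1<\dots<c_{J+1}=\infty$, we have
\begin{equation}\label{eq:p}
 p(Q)=1-\inf\sum_{j=0}^JQ(x>c_j,\ y\le c_{j+1}).
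\end{equation}

{\sc C.} We have
\begin{equation}\label{eq:s}
 s(Q,c)=\inf\big\{t\in[0,1]:Q(f_{t,c}\wedge d_\rho)>0
 \text{ for some weighting }\rho\big\}.
\end{equation}

{\sc D.} We have $p_{\{c\}}(Q)=(Qd_c)^+$. If $Q$ is concentrated on
$\{0,\ldots,K\}^2$, then $p(Q)\le K\max_c p_{\{c\}}(Q)$, and the factor $K$ is
best possible for every $K\in\N$.
\end{thm}

For example, let $Q=(q_{ij})$ be a law on $\{0,1\}^2$ with $q_{01}>q_{10}$, and
let $c=0$. Then the weight $\rho_0=t$ is optimal in~\eqref{eq:s}, and the
condition there becomes
$t\,q_{01}>(1-t)\,q_{11}+\big(t\vee(1-t)\big)q_{10}$. Solving for $t$ gives
the maximum of two ratios found in~\cite[Lemma~2.14]{MM}.

To construct confidence bounds, let $\beta\in(0,1)$ and $n\in\N$, let $Q_n$ be
the empirical law of the observed pairs, and put
\[
 \Lambda:=7\log\frac{1000}{1-\beta},\qquad \Lambda_n:=\Lambda+7\log n .
\]
For weightings $\rho$ and $f\in\cF$, let
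\begin{align}
 \pen(\rho)&:=\min\bigg\{\sqrt{\frac{\Lambda\rho_+}n}\ ,\
  \sum_c\rho_c\bigg(\sqrt{\frac{\Lambda_nQ_n(d_c=-1)}n}+\frac{\Lambda_n}n\bigg)
  \bigg\},\label{eq:pen}\\
 B(f)&:=\sup_\rho\big(Q_n(f\wedge d_\rho)-\pen(\rho)\big)
  -\sqrt{\frac{\Lambda}{14\,n}} .\label{eq:B}
\end{align}
Our bounds are
\[
 \underline\pi:=B(1)^+\qquad\text{and}\qquad
 \overline S(c):=\inf\{t\in[0,1]:B(f_{t,c})>0\}.
\]
They are measurable, since rational cut-offs and weights suffice
in~\eqref{eq:B} and $B(f_{t,c})$ is increasing in~$t$.

\begin{thm}\label{thm:valid}
Let $\beta\in(0,1)$, $n\in\N$, and $\theta\in\Theta_\R$. Then, on an event of
probability at least $\beta$,
\[
 \underline\pi\le\pi\qquad\text{and}\qquad
 \Se_1(c)\le\overline S(c)\quad\text{for every }c\in\R .
\]
\end{thm}

\begin{thm}\label{thm:accuracy}
Let $\beta\in(0,1)$, and let the observed pairs have the law $Q$.

{\sc A.} Assume one of the following:
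\begin{itemize}
\item[(i)] $A\subseteq\R$ is finite and nonempty, and
 $\varepsilon:=\frac32\sqrt{\Lambda\,|A|/n}$.
\item[(ii)] $A=\R$, we have $Q\le M\,\gamma\otimes\gamma$ for some law $\gamma$ on
 $\R$ and some $M<\infty$, and $\varepsilon:=6\sqrt{\Lambda_nM/n}$.
\end{itemize}
Then, for $c\in\R$ and $h>0$, and with $b_A:=p_A(Q)\vee Q(c<x\le y)$,
\[
 \E\big(p_A(Q)-\underline\pi\big)^+\le\varepsilon\qquad\text{and}\qquad
 \P\big(\overline S(c)>s_A(Q,c)+h\big)\le\frac{\varepsilon}{h\,b_A}.
\]

{\sc B.} For arbitrary $Q$ and $c\in\R$, both $(p(Q)-\underline\pi)^+$ and
$(\overline S(c)-s(Q,c))^+$ tend to zero in probability as $n\to\infty$.
\end{thm}

The bounds use no knowledge of $A$, $M$, or $\gamma$. Condition~(ii) holds for
every bounded density on a square. It also holds for every finite mixture of
nondegenerate bivariate normal laws, with $\gamma$ a normal law of sufficiently
large variance.

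\begin{thm}\label{thm:lower}
Let $\beta\in(\frac34,1)$, $K,n\in\N$, and
\[
 \tau:=1\wedge\sqrt{\frac Kn\log\frac1{4(1-\beta)}} .
\]
There is a law $Q$ on $\{0,\ldots,K\}^2$ with
\[
 p(Q)=\frac\tau4,\qquad s(Q,K-1)=\frac1{1+\tau},\qquad Q(K-1<x\le y)=\frac14
\]
and the following property. Let $L$ be a lower $\beta$-confidence bound for
$\pi$ and $S$ an upper one for $\Se_1(K-1)$, possibly only in the submodel with
readings in $\{0,\ldots,K\}$. Then $Q^{\otimes n}(L\le0)\ge\frac12$ and
$Q^{\otimes n}(S\ge1)\ge\frac12$.
\end{thm}

Let us combine the last two theorems, taking $A=\{0,\ldots,K-1\}$ and
$\beta\ge0.9$. Up to absolute constant factors,
\[
 \inf_L\,\sup_Q\,\E\big(p(Q)-L\big)^+\quad\text{equals}\quad
 1\wedge\sqrt{\frac Kn\log\frac1{1-\beta}}\ ,
\]
where $L$ ranges over the lower $\beta$-confidence bounds and $Q$ over the laws
on $\{0,\ldots,K\}^2$. The bound $\underline\pi$ attains this order for all $K$
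at once. The same order is optimal for the median of
$(\overline S(K-1)-s(Q,K-1))^+$, in the worst case over those $Q$ with
$b_A\ge\frac14$. Letting $K$ grow shows that the convergence in
Theorem~\ref{thm:accuracy}\,B is not uniform in $Q$, for these or for any other
confidence bounds.

The constant $M$ in~(ii) acts as an effective number of grades. Indeed, every
$Q$ on $\{0,\ldots,K\}^2$ satisfies~(ii) with $M=2(K+1)$: put
$m_j:=Q(x=j)+Q(y=j)$, take $\gamma(\{j\})$ proportional to $\sqrt{m_j}$, and use
$Q(\{(i,j)\})\le\sqrt{m_im_j}$ and $(\sum_j\sqrt{m_j})^2\le2(K+1)$. So for $M\ge4$
and fixed $\beta\ge0.9$, the rate in~(ii) is optimal up to a factor of order
$\sqrt{\log n}$. We do not know whether this factor is needed.

For computing $B(f)$, only one cut-off between any two consecutive observed
values matters. The second penalty in~\eqref{eq:pen} then leads to a linear
program. The first leads to a one-parameter family of linear programs, since
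$\sqrt{\Lambda\rho_+/n}=\inf_{a>0}\big(a\rho_+/n+\Lambda/(4a)\big)$. We have not
optimized the constants, and $\beta=0.95$ gives $\Lambda\approx69$. For a few
hundred specimens, the exact methods of~\cite{MM} at a prespecified cut-off
therefore remain the practical choice.

\subsection{An inequality for paired samples with ordered marginals}

\begin{thm}\label{thm:ineq}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed,
with $\P(Y_1>c)\le\P(X_1>c)$ for every $c\in\R$. Let $\Lambda>0$,
$\Lambda_n:=\Lambda+7\log n$, and $D(c):=\#\{i:Y_i\le c<X_i\}$. With probability
at least $1-900\,\mathrm e^{-\Lambda/7}$, all of the following hold.
\begin{itemize}
\item[(i)] For every $a>0$, there are $z_1,\ldots,z_n\in[0,1]$ with
\[
 \sum_{i=1}^nz_i\le\frac{\Lambda n}{4a}\qquad\text{and}\qquad
 \sup_{c\in\R}\,\sum_{i=1}^n(1-z_i)\,d_c(X_i,Y_i)\le a .
\]
\item[(ii)] $\sum_{i=1}^n\big(1\wedge d_\rho(X_i,Y_i)\big)\le\sqrt{\Lambda n\rho_+}$
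for every weighting $\rho$.
\item[(iii)] $\sum_{i=1}^nd_c(X_i,Y_i)\le\sqrt{\Lambda_nD(c)}+\Lambda_n$ for every
$c\in\R$.
\end{itemize}
\end{thm}

The dependence within the pairs is arbitrary. Without the truncation at~$1$,
the sum in~(ii) could be of order $\rho_+\sqrt n$. Assertion~(i) says that a
one-sided Kolmogorov--Smirnov discrepancy, in general of order $\sqrt n$, drops
to $a$ when a proportion $O(1/a)$ of the pairs is discarded, fractions of pairs
being allowed. Reducing discrepancy by discarding points has been studied for
one sample in~\cite{DFGR,BS} and for two independent samples in~\cite{SV}. Those
results are two-sided and online, and contain powers of $\log n$. Ours is
one-sided and offline, discards dependent pairs as a whole, and contains no
such factor.

\section{Auxiliary results}\label{sec:aux}

\subsection{Linear functionals of the positive class}
In this subsection, $Q$ is a law on $\R^2$. For $A\subseteq\R$ and $f\in\cF$,
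let
\[
 V_A(f):=\inf\{\pi\,Gf:\theta\in\Theta_A,\ \mu(\theta)=Q\}.
\]
Thus $V_A(1)=p_A(Q)$, and $\pi\,Gf_{t,c}=\pi\,(t-\Se_1(c))$ for $c\in\R$.

\begin{lem}\label{lem:dual}
{\sc A.} The infimum $V_A(f)$ is attained, and $V_\R(f)$ is the supremum of
$V_A(f)$ over all finite $A$.

{\sc B.} If $A$ is finite, then
\[
 V_A(f)=\sup_{\rho\in[0,\infty)^A}Q(f\wedge d_\rho)
       =\max_{\rho\in[0,1]^A}Q(f\wedge d_\rho).
\]

{\sc C.} Let $A\subseteq\R$, $t\in[0,1]$, $c\in\R$, and
$b_A:=p_A(Q)\vee Q(c<x\le y)$. If $V_A(f_{t,c})>0$, then $t\ge s_A(Q,c)$. If
$t>s_A(Q,c)$, then $V_A(f_{t,c})\ge(t-s_A(Q,c))\,b_A>0$.
\end{lem}

The function $f\wedge d_\rho$ can take values as low as $-\rho_+$. The next
lemma shows that good weightings nevertheless give it a small second moment.

\begin{lem}\label{lem:good}
Let $f\in\cF$, and let $A$ be finite and nonempty.

{\sc A.} There is a $\rho\in[0,1]^A$ such that $g:=f\wedge d_\rho$ satisfies
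$Qg=V_A(f)$ and $Qg^2\le2|A|$.

{\sc B.} Let $Q\le M\,\gamma\otimes\gamma$ for a law $\gamma$, let $\delta>0$, and
put $q_c:=Q(d_c=-1)$. Then there is a $\rho\in[0,1]^A$ with
\[
 Q(f\wedge d_\rho)\ge V_A(f)-2\sqrt{2M\delta}\qquad\text{and}\qquad
 \sum_c\rho_c\sqrt{q_c+\delta}\le\sqrt{2M}.
\]
\end{lem}

\begin{lem}\label{lem:stair}
Let $K\in\N$ and $0\le r\le u\le v$ with $v>0$ and $Ku+v+r\le1$. Let $Q$ have
mass $u$ at each of $(0,1),\ldots,(K-1,K)$, mass $v$ at $(K,K)$, mass $r$ at
$(K,0)$, and the remaining mass at $(0,0)$. Then
\[
 p(Q)=K(u-r)\qquad\text{and}\qquad s(Q,K-1)=\frac v{v+K(u-r)} .
\]
\end{lem}

\subsection{Discordant pairs in the case of uniform marginals}
\label{sub:uniform}
In this subsection, the pairs $(X_i,Y_i)$ are independent and identically
distributed, and both marginals are uniform on $(0,1)$. We put
\begin{gather*}
 U(c):=\#\{i:X_i\le c<Y_i\},\qquad D(c):=\#\{i:Y_i\le c<X_i\},\\
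 W(c):=U(c)-D(c),\qquad
 Z(c):=\frac{(W(c)^+)^2}{U(c)}\quad\text{with }\frac00:=0 .
\end{gather*}
So $Z(c)$ is a one-sided variant of McNemar's statistic at the cut-off $c$. Let
\[
 \psi(c):=\P(X_1\le c<Y_1)=\P(Y_1\le c<X_1).
\]
Then $\psi\le\frac12$, $\psi$ vanishes outside $(0,1)$, and
$|\psi(c)-\psi(c')|\le|c-c'|$. As in a Whitney covering, we use intervals with
lengths proportional to $\psi$, namely
\[
 I_b:=\big[\,b,\ b+\psi(b)/50\,\big]\qquad\text{for }\psi(b)>0 .
\]

\begin{lem}\label{lem:local}
For $n\ge0$, $\kappa>0$, and $\psi(b)>0$, we have
$\P\big(\sup_{c\in I_b}Z(c)>6\kappa\big)\le4\,\mathrm e^{-\kappa}$.
\end{lem}

The next lemma takes the supremum over the cut-offs lying between the two
readings of one item. Its bound depends neither on $n$ nor on the copula.

\begin{lem}\label{lem:moment}
Let $T_i:=\sup\{Z(c):X_i\le c<Y_i\}$, with $T_i:=0$ if $X_i\ge Y_i$. Then
$\E\,\mathrm e^{T_i/7}\le900$.
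\end{lem}

\section{Proofs for Section~\ref{sec:aux}}\label{sec:auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\cW_A$ be the set of all $w\in\mathrm L^2(Q)$ with $0\le w\le1$ and
$Q((1-w)d_c)\le0$ for $c\in A$. It is convex and weakly compact, and it
contains~$1$. If $\theta\in\Theta_A$ and $\mu(\theta)=Q$, then $\pi G$ has a
$Q$-density $w\in\cW_A$. Conversely, each $w\in\cW_A$ arises in this way: put
$\pi:=Qw$ and normalize the measures with $Q$-densities $w$ and $1-w$, taking $G$
arbitrary if $\pi=0$, and $H$ the point mass at $(0,0)$ if $\pi=1$. Hence
\[
 V_A(f)=\min_{w\in\cW_A}Q(wf).
\]

A. Let $V^*$ be the supremum of $V_A(f)$ over the finite sets $A$. Clearly
$V^*\le V_\R(f)$. The sets $\{w\in\cW_A:Q(wf)\le V^*\}$ with $A$ finite are nonempty
and weakly compact, and they decrease as $A$ grows. So they have a common
element. It belongs to $\cW_\R$, whence $V_\R(f)\le V^*$.

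B. We use the minimax theorem~\cite{Sion}, by which minimum and supremum commute
for a separately affine and continuous function on a product of two convex
sets, if the set minimized over is compact. It gives
\[
 V_A(f)=\min_{0\le w\le1}\ \sup_{\rho\in[0,\infty)^A}Q\big(wf+(1-w)d_\rho\big)
 =\sup_{\rho\in[0,\infty)^A}Q(f\wedge d_\rho).
\]
Now lower a weight $\rho_c>1$ to $1$. On $\{d_c=1\}$ we have $x<y$, so that
$d_\rho\ge1\ge f$ both before and after the change. Elsewhere $d_\rho$ does not
decrease. So the supremum may be restricted to $[0,1]^A$, where it is attained
by continuity.

C. If $V_A(f_{t,c})>0$, then $\Se_1(c)<t$ for every $\theta$ in question. Now let
$t>s_A(Q,c)$. Then $p_A(Q)>0$, since otherwise $\pi=0$ would be possible with an
arbitrary $G$, giving $s_A(Q,c)=1$. Take a $w\in\cW_A$ minimizing $Q(wf_{t,c})$ and
raise it to $1$ on $\{c<x\le y\}$. On that set, $f_{t,c}\le0$ and $d_{c'}\ge0$ for
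every $c'$, so we obtain another minimizer in $\cW_A$. The corresponding $\theta$
has $\pi\ge b_A$, and
$V_A(f_{t,c})=\pi\,(t-\Se_1(c))\ge b_A\,(t-s_A(Q,c))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
A. Let $f=f_{t,c}$ and let $\rho$ be a maximizer from Lemma~\ref{lem:dual}\,B.
Then $-|A|\le g\le t$, and comparing with the zero weighting gives $Qg\ge t-1$.
Hence $Qg^-=Qg^+-Qg\le1$ and $Qg^2\le1+|A|\,Qg^-\le2|A|$.

B. For $\delta\ge0$, put
\[
 \varphi(\delta):=\max_{\rho\in[0,1]^A}\big(Q(f\wedge d_\rho)-\delta\rho_+\big).
\]
Let $\delta>0$, let $\rho$ be a maximizer, and let $\rho_c>0$. Lower $\rho_c$ by
$h\downarrow0$. Since $|f|\le1$, the resulting one-sided derivative of
$f\wedge d_\rho$ with respect to $h$ is
\[
\begin{array}{llll}
 =0&\text{on }\{d_c=1,\ |d_\rho|>1\},\qquad&
 \ge-1&\text{on }\{d_c=1,\ |d_\rho|\le1\},\\
 =1&\text{on }\{d_c=-1,\ |d_\rho|>1\},\qquad&
 \ge0&\text{everywhere else}.
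\end{array}
\]
The difference quotients are bounded by $1$, so maximality yields
\[
 \delta+Q(d_c=-1,\ |d_\rho|>1)\le Q(d_c=1,\ |d_\rho|\le1),
\]
and therefore $q_c+\delta\le Q(d_c\ne0,\ |d_\rho|\le1)$. We have
$|d_\rho|=\rho([x\wedge y,\,x\vee y))$. So on the last event, one of the two
coordinates lies in each of the sets
\[
 L_c:=\{a\le c:\rho([a,c])\le1\}\qquad\text{and}\qquad
 R_c:=\{a>c:\rho([c,a))\le1\}.
\]
Hence
\[
 \sqrt{q_c+\delta}\le\sqrt{2M\gamma(L_c)\gamma(R_c)}
 \le\sqrt{2M}\ \frac{\gamma(L_c)+\gamma(R_c)}2 .
\]
For each $a\in\R$ we have $\sum_c\rho_c\1\{a\in L_c\}\le1$, as is seen by
considering the largest $c$ contributing to the sum. Similarly
$\sum_c\rho_c\1\{a\in R_c\}\le1$. Integrating with respect to $\gamma$ now gives
$\sum_c\rho_c\sqrt{q_c+\delta}\le\sqrt{2M}$.

In particular $\rho_+\le\sqrt{2M/\delta}$. The function $\varphi$ is convex and
Lipschitz, and $-\rho_+$ is a subgradient at $\delta$. So
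$\varphi'(\delta)\ge-\sqrt{2M/\delta}$ for almost every $\delta>0$, and
\[
 Q(f\wedge d_\rho)\ge\varphi(\delta)\ge\varphi(0)-2\sqrt{2M\delta}
 =V_A(f)-2\sqrt{2M\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Let $u_j$, $v'$, and $r'$ be the masses of $\pi G$ at $(j-1,j)$, $(K,K)$, and
$(K,0)$. The order restriction amounts to
\[
 u_j\ge u-r+r'\qquad\text{for }j=1,\ldots,K .
\]
So $\pi\ge K(u-r)$, with equality if $u_j=u-r$ and all other masses of $\pi G$
vanish. Changing $v'$ to $v$ in this choice gives $\Se_1(K-1)=v/(v+K(u-r))$. This
is trivially maximal if $u=r$. If $u>r$, then always $\pi>0$ and
\[
 \Se_1(K-1)\le\frac{v+r'}{v+r'+K(u-r+r')}\le\frac v{v+K(u-r)},
\]
where the last step uses $u-r\le v$.
\end{proof}

We need Bernstein's inequality in the following form,
see~\cite[Section~2.4 and Theorem~2.10]{BLM}. Let $\xi_1,\ldots,\xi_n$ be
independent with $|\xi_i|\le1$ and $\sum_i\E\xi_i^2\le v$. Put
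$S:=\sum_i(\xi_i-\E\xi_i)$, and $\eta:=\sqrt{2v\kappa}+\kappa/3$ with $\kappa>0$.
Then
\begin{equation}\label{eq:Bern}
 \P(S\ge\eta)\le\inf_{\lambda>0}\mathrm e^{-\lambda\eta}\,\E\,\mathrm e^{\lambda S}
 \le\mathrm e^{-\kappa}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $n\ge1$, $m:=n\psi(b)$, and $\ell:=\psi(b)/50$. Then $\ell\le0.01$,
$n\ell=m/50$, and $I_b\subseteq(0,1)$. We exclude four events, each of probability
at most $\mathrm e^{-\kappa}$.

First, $W(b)=\sum_id_b(X_i,Y_i)$ has mean zero. So~\eqref{eq:Bern} with $v=2m$
gives, outside the first event,
\[
 W(b)\le2\sqrt{m\kappa}+\kappa/3 .
\]

For $s\in[0,\ell]$, let $N_X(s):=\#\{i:b<X_i\le b+s\}$, and define $N_Y(s)$
likewise. Then
\[
 W(b+s)=W(b)+\big(N_X(s)-ns\big)+\big(ns-N_Y(s)\big).
\]
The process $N_X$ is distributed as the counting function of $n$ independent
uniform variables. Hence $(N_X(s)-ns)/(1-s)$ is a martingale in its own
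filtration, and so is $(ns-N_Y(s))/(1-s)$. Apply Doob's maximal inequality to
the exponentials of these martingales, and then the second inequality
in~\eqref{eq:Bern} with $v=n\ell$. Outside two further events, both $N_X(s)-ns$
and $ns-N_Y(s)$ are then at most $(0.2\sqrt{m\kappa}+\kappa/3)/0.99$ for all
$s\in[0,\ell]$. Adding up, we get
\[
 W(c)\le\omega:=2.41\sqrt{m\kappa}+1.01\,\kappa\qquad\text{for }c\in I_b .
\]

Finally, $D(c)\ge\#\{i:Y_i\le b,\ X_i>b+\ell\}$ for $c\in I_b$, and this binomial
variable has its mean in $[0.98\,m,\,m]$. By~\eqref{eq:Bern}, outside a fourth
event,
\[
 D(c)\ge0.98\,m-1.42\sqrt{m\kappa}-0.34\,\kappa\qquad\text{for }c\in I_b .
\]

If $c\in I_b$ and $W(c)>0$, then $Z(c)=W(c)^2/(D(c)+W(c))$, which increases with
$W(c)$. So, outside the four events,
\[
 Z(c)\le\frac{\omega^2}{D(c)+\omega}
 \le\kappa\ \frac{5.81\,m+4.87\sqrt{m\kappa}+1.03\,\kappa}
                {0.98\,m+0.99\sqrt{m\kappa}+0.67\,\kappa}
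 \le6\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $U'$, $W'$, $Z'$ be computed from the sample without its $i$th pair. For
$c\in[X_i,Y_i)$ we have
\[
 Z(c)\le\frac{(W'(c)^++1)^2}{U'(c)+1}\le Z'(c)+1 ,
\]
by the Cauchy--Schwarz inequality if $U'(c)>0$, and trivially otherwise. Since $Z$
is a right continuous step function, rational cut-offs suffice in the definition
of $T_i$. Almost surely, $[X_i,Y_i)$ contains no rational $c$ with $\psi(c)=0$.

Let $\kappa>0$. On the event $\{T_i>1+6\kappa\}$ there is thus, almost surely, a
$c\in[X_i,Y_i)$ with $\psi(c)>0$ and $Z'(c)>6\kappa$. By the Lipschitz property,
every $b\in[c-\psi(c)/51,\,c]$ satisfies
\[
 \tfrac{50}{51}\,\psi(c)\le\psi(b)\le\tfrac{52}{51}\,\psi(c).
\]
The left inequality gives $c\in I_b$. The right one shows that the integral of
$1/\psi(b)$ over these $b$ is at least $1/52$. So, almost surely,
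\[
 \1\{T_i>1+6\kappa\}\le52\int_{\{\psi>0\}}
 \1\big\{I_b\cap[X_i,Y_i)\ne\emptyset\big\}\
 \1\Big\{\sup_{I_b}Z'>6\kappa\Big\}\,\frac{\mathrm db}{\psi(b)} .
\]
For fixed $b$, the two indicators are independent. The first has expectation at
most
\[
 \P(X_i\le b<Y_i)+\P(X_i\in I_b)=1.02\,\psi(b),
\]
and the second at most $4\,\mathrm e^{-\kappa}$ by Lemma~\ref{lem:local}. The
factors $\psi(b)$ cancel, and $\{\psi>0\}\subseteq(0,1)$. Hence
\[
 \P(T_i>1+6\kappa)\le52\cdot1.02\cdot4\,\mathrm e^{-\kappa}
 \le213\,\mathrm e^{-\kappa}.
\]
So $T_i$ is stochastically at most $1+6\log213+6\zeta$ with a standard exponential
variable $\zeta$, and
$\E\,\mathrm e^{T_i/7}\le\mathrm e^{1/7}\cdot213^{6/7}\cdot7
\le1.16\cdot100\cdot7\le900$.
\end{proof}

\section{The remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A. We have $Qd_c=(1-\pi)Hd_c+\pi\,Gd_c\le\pi\,(\Se_2(c)-\Se_1(c))$, with equality
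if $\pi=1$.

B. By Lemma~\ref{lem:dual}, $p(Q)$ is the supremum of $Q(1\wedge d_\rho)$ over the
weightings with values in $[0,1]$. The usual rounding by a random shift shows
that the values $0$ and $1$ suffice. Indeed, for $u\in[0,1)$ put
\[
 \rho^u_c:=\big\lfloor\rho((-\infty,c])+u\big\rfloor
          -\big\lfloor\rho((-\infty,c))+u\big\rfloor\ \in\ \{0,1\}.
\]
At each point of $\R^2$, the number $d_{\rho^u}$ equals $\lfloor d_\rho\rfloor$ or
$\lceil d_\rho\rceil$, and its average over $u$ is $d_\rho$. Since
$a\mapsto1\wedge a$ is affine between consecutive integers, we get
$Q(1\wedge d_\rho)=\int_0^1Q(1\wedge d_{\rho^u})\,\mathrm du$.

Now let $\rho$ have weight $1$ at $c_1<\dots<c_J$ and weight $0$ elsewhere, and
let $k(a)$ be the number of these cut-offs strictly below $a$. Then
$d_\rho=k(y)-k(x)$, and~\eqref{eq:p} follows from
\[
 1-(1\wedge d_\rho)=\big(k(x)-k(y)+1\big)^+
 =\sum_{j=0}^J\1\{k(y)\le j\le k(x)\}=\sum_{j=0}^J\1\{x>c_j,\ y\le c_{j+1}\}.
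\]

C. By parts A and B of Lemma~\ref{lem:dual}, the condition in~\eqref{eq:s} means
$V_\R(f_{t,c})>0$. Now use part C of that lemma.

D. By Lemma~\ref{lem:dual}\,B, we have
$p_{\{c\}}(Q)=\max_{\rho_c\in[0,1]}\rho_c\,Qd_c=(Qd_c)^+$. For $Q$ on
$\{0,\ldots,K\}^2$, the same lemma and $1\wedge d_\rho\le d_\rho$ give
$p(Q)\le\sum_{c=0}^{K-1}(Qd_c)^+$. The factor $K$ is attained by the laws from
Lemma~\ref{lem:stair} with $u>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Assertion (i) implies (ii). Indeed, $1\wedge d\le z+(1-z)d$ for $z\in[0,1]$ and
$d\in\R$. So the sum in (ii) is at most $\Lambda n/(4a)+a\rho_+$, and the infimum
of this over $a>0$ is $\sqrt{\Lambda n\rho_+}$.

Next we reduce (i) and (iii) to the case of uniform marginals. Let $F_1\le F_2$ be
the distribution functions of $X_1$ and $Y_1$. Choosing a copula, we may assume
$X_i=F_1^{-1}(X_i')$ and $Y_i=F_2^{-1}(Y_i')$, with pairs $(X_i',Y_i')$ as in
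Subsection~\ref{sub:uniform}. Then $X_i>c$ iff $X_i'>F_1(c)$, while $Y_i>c$ implies
$Y_i'>F_2(c)\ge F_1(c)$. Hence
\[
 d_c(X_i,Y_i)\le d_{F_1(c)}(X_i',Y_i')\qquad\text{for all }c\text{ and }i,
\]
and in particular $\#\{i:Y_i'\le F_1(c)<X_i'\}\le D(c)$. So (i) and (iii) carry over
from the pairs $(X_i',Y_i')$ to the pairs $(X_i,Y_i)$.

Assume now uniform marginals. By Lemma~\ref{lem:moment} and Markov's inequality,
we have $\frac1n\sum_i\mathrm e^{T_i/7}\le\mathrm e^{\Lambda/7}$ with probability at
least $1-900\,\mathrm e^{-\Lambda/7}$. On this event,
\[
 \sum_iT_i\le\Lambda n\qquad\text{and}\qquad\max_iT_i\le\Lambda_n ,
\]
the former by Jensen's inequality.

For (i), put $z_i:=1\wedge\frac{T_i}{4a}$, so that $\sum_iz_i\le\Lambda n/(4a)$. Fix
$c$. The pairs with $d_c=-1$ have $z_i=0$, and each of the $U(c)$ pairs with $d_c=1$
has $T_i\ge Z(c)$. Therefore
\[
 \sum_i(1-z_i)\,d_c(X_i,Y_i)\le W(c)-\min\Big\{U(c),\frac{(W(c)^+)^2}{4a}\Big\}\le a ,
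\]
since $W(c)\le U(c)$ and $w-(w^+)^2/(4a)\le a$ for every real $w$.

For (iii), we may assume $W(c)>0$. Then $c\in[X_i,Y_i)$ for some $i$, so
$Z(c)\le\Lambda_n$. This means $W(c)^2\le\Lambda_n(D(c)+W(c))$, which implies
$W(c)\le\sqrt{\Lambda_nD(c)}+\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Realize the observations together with their true states $\sigma_i\in\{0,1\}$, and
let $\nu_n$ be the measure with mass $\sigma_i/n$ at each $(X_i,Y_i)$. Put
$\eta:=\sqrt{\Lambda/(14\,n)}$.

By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's
constant~\cite{Mas}, an empirical distribution function deviates from its mean by
more than $\eta$, in the supremum norm, with probability at most
$2\,\mathrm e^{-2n\eta^2}=2\,\mathrm e^{-\Lambda/7}$. Apply this twice to the $X_i$,
replacing those with $\sigma_i=0$ once by $\infty$ and once by $-\infty$. As
$f_{t,c}=t\,\1\{x\le c\}-(1-t)\1\{x>c\}$, we get
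\begin{equation}\label{eq:pos}
 \nu_nf\le\pi\,Gf+\eta\qquad\text{for all }f\in\cF
\end{equation}
with probability at least $1-4\,\mathrm e^{-\Lambda/7}$.

Let $(X_i^\circ,Y_i^\circ)$ be $(X_i,Y_i)$ if $\sigma_i=0$, and $(0,0)$ otherwise.
Theorem~\ref{thm:ineq} applies to these pairs, since
$\E\,d_c(X_i^\circ,Y_i^\circ)=(1-\pi)Hd_c\le0$. Their counts $D(c)$ are at most
$nQ_n(d_c=-1)$. So (ii) and (iii) give
\begin{equation}\label{eq:neg}
 \frac1n\sum_i\big(1\wedge d_\rho(X_i^\circ,Y_i^\circ)\big)\le\pen(\rho)
 \qquad\text{for all }\rho
\end{equation}
with probability at least $1-900\,\mathrm e^{-\Lambda/7}$.

Both \eqref{eq:pos} and~\eqref{eq:neg} hold with probability at least
$1-904\,\mathrm e^{-\Lambda/7}\ge\beta$. Assume that they do. Bound $f\wedge d_\rho$
by $f$ for the positive items and by $1\wedge d_\rho$ for the negative ones. Since
$d_\rho(0,0)=0$, this yields $Q_n(f\wedge d_\rho)\le\pi\,Gf+\eta+\pen(\rho)$, and so
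\[
 B(f)\le\pi\,Gf\qquad\text{for all }f\in\cF .
\]
Taking $f=1$ gives $\underline\pi\le\pi$. Further, $B(f_{t,c})>0$ implies
$t>\Se_1(c)$, so that $\overline S(c)\ge\Se_1(c)$ for every $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
A. We first show that
\begin{equation}\label{eq:short}
 \E\big(V_A(f)-B(f)\big)^+\le\varepsilon\qquad\text{for every }f\in\cF .
\end{equation}
For a nonrandom weighting $\rho$ and $g:=f\wedge d_\rho$, definition~\eqref{eq:B}
gives
\begin{equation}\label{eq:fixed}
 \E\big(Qg-B(f)\big)^+\le\sqrt{\frac{Qg^2}n}+\E\,\pen(\rho)+\sqrt{\frac\Lambda{14\,n}} .
\end{equation}
We also note that $\Lambda>48$.

In case (i), take $\rho$ from Lemma~\ref{lem:good}\,A and use the first penalty
in~\eqref{eq:pen}. Then $Qg=V_A(f)$, and the right side of~\eqref{eq:fixed} is at
most $(0.21+1+0.27)\sqrt{\Lambda|A|/n}\le\varepsilon$.

In case (ii), necessarily $M\ge1$. Let $C\subseteq\R$ be finite and nonempty, and
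take $\rho$ from Lemma~\ref{lem:good}\,B for the set $C$ and $\delta:=\Lambda_n/n$.
We have $|g|\le1+\sum_c\rho_c\1\{d_c=-1\}$, so Minkowski's inequality gives
$\sqrt{Qg^2}\le1+\sqrt{2M}$. Using the second penalty and Jensen's inequality,
\[
 \E\,\pen(\rho)\le\sum_c\rho_c\big(\sqrt{\delta q_c}+\delta\big)
 \le\sqrt{2\delta}\,\sum_c\rho_c\sqrt{q_c+\delta}\le2\sqrt{M\delta}.
\]
Together with $V_C(f)\le Qg+2\sqrt{2M\delta}$ and~\eqref{eq:fixed}, this yields
\[
 \E\big(V_C(f)-B(f)\big)^+\le(2.83+0.35+2+0.27)\sqrt{M\delta}\le\varepsilon .
\]
Now~\eqref{eq:short} follows from Lemma~\ref{lem:dual}\,A.

Taking $f=1$ in~\eqref{eq:short} gives the claim on $\underline\pi$. For the other
claim we may assume $t:=s_A(Q,c)+h<1$. If $\overline S(c)>t$, then
$B(f_{t,c})\le0$. Since $V_A(f_{t,c})\ge h\,b_A>0$ by Lemma~\ref{lem:dual}\,C,
Markov's inequality and~\eqref{eq:short} give
\[
 \P\big(\overline S(c)>t\big)\le\frac\varepsilon{V_A(f_{t,c})}
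 \le\frac\varepsilon{h\,b_A}.
\]

B. The claim on $\underline\pi$ follows from case (i) and Lemma~\ref{lem:dual}\,A.
If $s(Q,c)<t<1$, then parts C and A of that lemma provide a finite nonempty $A$
with $V_A(f_{t,c})>0$. As above,
$\P(\overline S(c)>t)\le\varepsilon/V_A(f_{t,c})$, and this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Let $Q$ and $Q_1$ be the laws from
Lemma~\ref{lem:stair} with $u:=1/(4K)$ and $v:=1/4$, and with $r:=(1-\tau)u$ and
$r:=u$, respectively. Then $Q$ has the three stated values.

The law $Q_1$ arises in the submodel from a parameter with $\pi=0$. It also arises
from one with $\pi=1/4$ and $G$ the point mass at $(K,K)$, so with $\Se_1(K-1)=1$.
Hence each of the events $\{L>0\}$ and $\{S<1\}$ has $Q_1^{\otimes n}$-probability at
most $1-\beta$.

The two laws differ only at $(K,0)$ and at $(0,0)$, where $Q_1$ has the masses $u$
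and $\frac12-u\ge u$. Bounding the Kullback--Leibler divergence by the
$\chi^2$-divergence, we get
\[
 \mathrm{KL}(Q^{\otimes n}\|Q_1^{\otimes n})\le n\,\frac{2(\tau u)^2}u
 =\frac{n\tau^2}{2K}\le\frac12\log\frac1{4(1-\beta)} .
\]
Suppose that one of the two events had a $Q^{\otimes n}$-probability $a>\frac12$.
The data processing inequality for its indicator would then give
\[
 \mathrm{KL}(Q^{\otimes n}\|Q_1^{\otimes n})\ge a\log\frac1{1-\beta}-\log2
 >\frac12\log\frac1{4(1-\beta)},
\]
a contradiction.
\end{proof}

\end{document}
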